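# Regular Solutions of the Continuous-Time Singular Linear-Quadratic Problem: A Short Proof of the Ferrante–Ntogramatzidis Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite-horizon linear-quadratic (LQ) problem for a finite-dimensional time-invariant system, with positive semidefinite running cost and no stability requirement. Ferrante and Ntogramatzidis proved that smooth optimal controls exist for all initial states exactly when the constrained generalized continuous algebraic Riccati equation has a positive semidefinite solution. They also gave two further equivalent conditions, one algebraic and one geometric, each of which includes finiteness of the cost. We give a short, self-contained proof of the whole theorem. Existence of an optimal control follows from the projection theorem in $L^2$, and its smoothness from the principle of optimality. The proof needs no Riccati differential equation, no regular LQ theory, no impulsive optimal controls and no canonical decomposition of the system.

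## I. Introduction

This paper concerns the continuous-time LQ problem in which the input weight $R$ may be singular, so that the infimum of the cost need not be attained by a function. The classical treatments [4], [13] restore existence, for stabilizable systems, by admitting distributions as controls. A separate line of work [5] studies the Riccati equation in which $R^{-1}$ is replaced by the pseudo-inverse and a kernel constraint is added. Ferrante and Ntogramatzidis connected the two subjects. After obtaining a sufficient condition in [2], they showed in [1] that this constrained equation, and also an identity between two subspaces together with finiteness of the cost, characterize the problems that have a smooth optimal control from every initial state.

The proof in [1] draws on three bodies of theory. Sufficiency of the Riccati condition is imported from [2], where it is derived from finite-horizon problems and a generalized Riccati differential equation. Necessity uses the regular LQ problem and the distributional feedback theorem of [13], whose proof must be revisited to remove stabilizability. Sufficiency of the geometric condition uses the five-block state decomposition of [13].

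Among later works, [7] studies the geometry of the solutions of the constrained equation. Sun and Yong [10] prove that existence of optimal controls is equivalent to existence of a suitably stabilizing solution of a generalized Riccati equation; their setting is stochastic and requires stabilizability and square-integrable states. Opmeer and Staffans [9] treat singular problems in infinite dimensions by the Cayley transform, assuming left invertibility. Neither setting covers the theorem of [1], and we know of no other proof of the full equivalence.

Our purpose is to prove that theorem without any of the three tools. We add one condition to the list, namely that the minimum is attained by some locally square-integrable control. This separates existence from smoothness, and each then has a short proof. Under the geometric condition, the square-integrable outputs from a given initial state form a closed affine set, so one of them has least norm. Whenever the minimum is attained from every initial state, the principle of optimality gives the constrained Riccati equation, and with it a smooth optimal control.

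The ingredients are not new. That the optimal cost is a quadratic form satisfying a dissipation inequality goes back to Willems [12] and Molinari [6]; see Geerts [3] for the singular case. Obtaining optimal trajectories by projection under a finite-cost condition is a standard Hilbert space technique, used for example in [8]. Proposition 1 below is [1, Proposition 2] with a shorter computation. The use of $\ker X$ in Proposition 3, and the preliminary feedback in Proposition 4, come from [1], [2]; see also [7, Theorem 2]. What we contribute is the route through Propositions 2 and 4, which replaces the three tools. Every step is proved below.

**Notation.** We write $\operatorname{im}M$, $\ker M$, $M^\top$ and $M^\dagger$ for the image, kernel, transpose and Moore–Penrose inverse of a matrix $M$. The Euclidean norm is $|\cdot|$. The space $L^2=L^2([0,\infty),\mathbb R^p)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. References to [1] and [2] are to their arXiv versions.

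### A. Preliminaries

Let $A,Q\in\mathbb R^{n\times n}$, $B,S\in\mathbb R^{n\times m}$ and $R\in\mathbb R^{m\times m}$. Throughout, the Popov matrix $\Pi$ is assumed symmetric and positive semidefinite. It can therefore be factored as

$$
\Pi=\begin{bmatrix}Q&S\\ S^\top&R\end{bmatrix}
=\begin{bmatrix}C^\top\\ D^\top\end{bmatrix}\begin{bmatrix}C&D\end{bmatrix},
\qquad C\in\mathbb R^{p\times n},\quad D\in\mathbb R^{p\times m}. \tag{1}
$$

We fix an arbitrary such factorization and consider the system

$$
\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=x_0. \tag{2}
$$

**Problem 1.** Given $x_0\in\mathbb R^n$, minimize

$$
J_\infty(x_0,u)=\int_0^\infty \begin{bmatrix}x^\top&u^\top\end{bmatrix}\Pi\begin{bmatrix}x\\u\end{bmatrix}dt=\int_0^\infty|y|^2\,dt
$$

over the locally square-integrable controls $u$.

A *solution* is a minimizer of finite cost, and it is *regular* if it belongs to $C^\infty[0,\infty)$. The *finite-cost condition* says that from every $x_0$ some control has finite cost.

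The constrained generalized continuous algebraic Riccati equation (CGCARE) consists of the two requirements

$$
XA+A^\top X-(S+XB)R^\dagger(S+XB)^\top+Q=0, \tag{3}
$$

$$
\ker R\subseteq\ker(S+XB). \tag{4}
$$

We recall the standard geometric notions [11]. A subspace $\mathcal W\subseteq\mathbb R^n$ is

- *output-nulling* if for each $\xi\in\mathcal W$ there is a $w\in\mathbb R^m$ with $C\xi+Dw=0$ and $A\xi+Bw\in\mathcal W$;
- *input-containing* if $\xi\in\mathcal W$ and $C\xi+Dw=0$ always imply $A\xi+Bw\in\mathcal W$.

Let $\mathcal V^\star$ be the largest output-nulling subspace and $\mathcal S^\star$ the smallest input-containing subspace. Choose $F$ with $(A+BF)\mathcal V^\star\subseteq\mathcal V^\star\subseteq\ker(C+DF)$. The largest reachability output-nulling subspace $\mathcal R^\star$ is the smallest $(A+BF)$-invariant subspace containing $\mathcal V^\star\cap B\ker D$. It does not depend on $F$, and it lies in $\mathcal V^\star$.

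## II. Main result

The equivalence of (A)–(D) below is [1, Theorem 1]. Condition (E) is the one we add.

**Theorem 1.** *Let $\Pi=\Pi^\top\ge0$. The following are equivalent.*

**(A)** *Problem 1 has a regular solution from every initial state.*

**(B)** *CGCARE has a solution $X=X^\top\ge0$.*

**(C)** *CGCARE has a solution $X=X^\top$, and the finite-cost condition holds.*

**(D)** *$\mathcal S^\star=\mathcal R^\star$ for every factorization (1), and the finite-cost condition holds.*

**(E)** *Problem 1 has a solution from every initial state.*

**Remark 1.** The theorem does not depend on our choice of admissible controls. Conditions (A)–(D) keep their meaning if the cost is minimized over smooth controls only, or over distributions as in [4], [13]. This is checked in Remark 2.

## III. Ancillary results and proof of the main result

For $X=X^\top$, let $\Delta_X$ be the left-hand side of (3), and put $S_X=S+XB$ and $K_X=R^\dagger S_X^\top$. For $\xi\in\mathbb R^n$ and $w\in\mathbb R^m$ define

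$$
\begin{aligned}
q_X(\xi,w)&=|C\xi+Dw|^2+2\xi^\top X(A\xi+Bw)\\
&=\xi^\top(Q+A^\top X+XA)\xi+2\xi^\top S_Xw+w^\top Rw .
\end{aligned} \tag{5}
$$

Integrating the derivative of $x^\top Xx$ along a trajectory of (2) gives, for every $T>0$,

$$
\int_0^Tq_X(x,u)\,dt=\int_0^T|y|^2\,dt+x(T)^\top Xx(T)-x_0^\top Xx_0. \tag{6}
$$

**Lemma 1.** *Let $X=X^\top$. If $q_X\ge0$, then (4) holds. If (4) holds, then*

$$
q_X(\xi,w)=\xi^\top\Delta_X\xi+|D(w+K_X\xi)|^2. \tag{7}
$$

*Proof.* Let $w\in\ker R$. The function $s\mapsto q_X(\xi,sw)$ is affine, with slope $2\xi^\top S_Xw$. If $q_X\ge0$, this slope is zero for every $\xi$, which is (4).

If (4) holds, then $S_X=S_XR^\dagger R=K_X^\top R$ and $K_X^\top RK_X=S_XR^\dagger S_X^\top$. Since $R=D^\top D$, expanding the right-hand side of (7) gives (5). ∎

The first proposition proves (B) ⇒ (C).

**Proposition 1.** *If $X=X^\top\ge0$ solves CGCARE, then the feedback $u=-K_Xx$ generates a smooth control with $J_\infty(x_0,u)\le x_0^\top Xx_0$.*

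*Proof.* The control is $u(t)=-K_Xe^{(A-BK_X)t}x_0$. By (7), $q_X(x,u)=0$ along its trajectory. Since $X\ge0$, (6) gives $\int_0^T|y|^2\,dt\le x_0^\top Xx_0$ for every $T$. ∎

Let $\mathcal Y(\xi)$ be the set of outputs of (2) that start from $x_0=\xi$ and belong to $L^2$. By linearity, $\mathcal Y(0)$ is a linear subspace, and each nonempty $\mathcal Y(\xi)$ is a translate of it. Solving Problem 1 amounts to finding an element of least norm in $\mathcal Y(x_0)$.

The next proposition proves (E) ⇒ (B) and (E) ⇒ (A).

**Proposition 2.** *Suppose that Problem 1 has a solution from every initial state. Then the optimal cost is $x_0^\top Px_0$, where $P=P^\top\ge0$ solves CGCARE, and the feedback $u=-K_Px$ gives a regular solution.*

*Proof.* An element of $\mathcal Y(\xi)$ has least norm if and only if it is orthogonal to $\mathcal Y(0)$. Let $y_1,\dots,y_n$ be optimal outputs from the standard basis vectors of $\mathbb R^n$. Then $\sum_i\xi_iy_i$ belongs to $\mathcal Y(\xi)$ and is orthogonal to $\mathcal Y(0)$, so it is optimal. The optimal cost from $\xi$ is therefore $\xi^\top P\xi$, where $P=[\langle y_i,y_j\rangle]\ge0$.

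Starting from any $\xi$, apply a constant control $w$ on $[0,T]$ and continue optimally from $x(T)$. The resulting cost is at least $\xi^\top P\xi$, so (6) gives

$$
\int_0^Tq_P(x(t),w)\,dt\ge0 .
$$

Dividing by $T$ and letting $T\downarrow0$ yields $q_P(\xi,w)\ge0$. By Lemma 1, $P$ satisfies (4) and (7). Taking $w=-K_P\xi$ in (7) shows that $\Delta_P\ge0$.

Now let $u$ be optimal from $\xi$. Its total cost is $\xi^\top P\xi$, and the part incurred after time $1$ is at least $x(1)^\top Px(1)$. Hence (6) and (7) give

$$
0\ \ge\ \int_0^1q_P(x,u)\,dt\ \ge\ \int_0^1x^\top\Delta_Px\,dt .
$$

The last integrand is continuous and nonnegative, so it vanishes at $t=0$. Thus $\xi^\top\Delta_P\xi=0$ for every $\xi$. As $\Delta_P$ is symmetric, $\Delta_P=0$, and $P$ solves CGCARE.

By Proposition 1, the smooth control generated by $u=-K_Px$ costs at most $x_0^\top Px_0$. It is therefore optimal. ∎

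### A. Geometric conditions

It remains to pass from (C) to (D) and from (D) to (E). We first restate the geometric condition. The following lemma is a special case of the textbook identity $\mathcal R^\star=\mathcal V^\star\cap\mathcal S^\star$ [11, Ch. 8], but it is quickly proved directly.

**Lemma 2.** *$\mathcal S^\star=\mathcal R^\star$ if and only if $\mathcal S^\star\subseteq\mathcal V^\star$.*

*Proof.* Necessity follows from $\mathcal R^\star\subseteq\mathcal V^\star$. Conversely, let $\mathcal S^\star\subseteq\mathcal V^\star$. The input-containing property with $\xi=0$ shows that $\mathcal S^\star$ contains $B\ker D$. With $w=F\xi$ it shows that $\mathcal S^\star$ is $(A+BF)$-invariant. Hence $B\ker D\subseteq\mathcal R^\star\subseteq\mathcal S^\star$.

If $\xi\in\mathcal R^\star$ and $C\xi+Dw=0$, then $w-F\xi\in\ker D$, so

$$
A\xi+Bw=(A+BF)\xi+B(w-F\xi)\in\mathcal R^\star .
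$$

Thus $\mathcal R^\star$ is input-containing, and $\mathcal S^\star\subseteq\mathcal R^\star$. ∎

Since the factorization (1) is arbitrary, the next proposition and Lemma 2 prove (C) ⇒ (D).

**Proposition 3.** *If $X=X^\top$ solves CGCARE, then $\mathcal S^\star\subseteq\ker X\subseteq\mathcal V^\star$.*

*Proof.* By (7), $q_X\ge0$ and $q_X(\xi,-K_X\xi)=0$. Let $\xi\in\ker X$. Then (5) reads $q_X(\xi,w)=|C\xi+Dw|^2$, so the equation $C\xi+Dw=0$ has the solution $w=-K_X\xi$.

For any solution $w$ of this equation, $q_X$ attains its minimum value $0$ at $(\xi,w)$. Its gradient with respect to $\xi$ therefore vanishes:

$$
0=C^\top(C\xi+Dw)+A^\top X\xi+X(A\xi+Bw)=X(A\xi+Bw).
$$

So $\ker X$ is both output-nulling and input-containing. ∎

The last proposition and Lemma 2 prove (D) ⇒ (E).

**Proposition 4.** *If $\mathcal S^\star\subseteq\mathcal V^\star$, then every $\mathcal Y(x_0)$ is closed in $L^2$. Consequently, Problem 1 has a solution from every $x_0$ from which some control has finite cost.*

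*Proof.* Put $A_0=A-BD^\dagger C$ and $C_0=(I-DD^\dagger)C$. Let $\xi\in\mathcal S^\star$. Since $\xi\in\mathcal V^\star$, we have $C\xi\in\operatorname{im}D$, that is, $C_0\xi=0$. The input-containing property with $w=-D^\dagger C\xi$ then gives $A_0\xi\in\mathcal S^\star$. Thus $\mathcal S^\star$ is $A_0$-invariant and lies in $\ker C_0$. It also contains $B\ker D$, so

$$
C_0e^{A_0t}Bw=0\qquad\text{for all }w\in\ker D\text{ and }t\ge0. \tag{8}
$$

Fix $x_0$. The substitution $u=v-D^\dagger Cx$ is a bijection of the locally square-integrable controls, and it turns (2) into $\dot x=A_0x+Bv$, $y=C_0x+Dv$. The outputs from $x_0$ are therefore the functions

$$
\Phi(v)(t)=C_0e^{A_0t}x_0+\int_0^tC_0e^{A_0(t-s)}Bv(s)\,ds+Dv(t).
$$

By (8), adding a $\ker D$-valued function to $v$ does not change $\Phi(v)$. If $y=\Phi(v)$, then $D^\dagger y=D^\dagger Dv$, because $D^\dagger C_0=0$. Hence $v-D^\dagger y$ takes values in $\ker D$, and $y=\Phi(D^\dagger y)$. It follows that

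$$
\mathcal Y(x_0)=\{\,y\in L^2:\ y=\Phi(D^\dagger y)\,\}.
$$

This set is closed, since $\Phi$ is continuous from $L^2([0,T],\mathbb R^m)$ to $L^2([0,T],\mathbb R^p)$ for every finite $T$. By the projection theorem, a nonempty closed affine subset of $L^2$ has an element of least norm. ∎

*Proof of Theorem 1.* We have shown (B) ⇒ (C) ⇒ (D) ⇒ (E) ⇒ (B) and (E) ⇒ (A). The implication (A) ⇒ (E) is immediate. ∎

**Remark 2.** The infimum of the cost is the same for every class of controls lying between $C^\infty[0,\infty)$ and the distributions supported in $[0,\infty)$. Here, as usual, a distribution has infinite cost unless its output is in $L^2$. This fact is needed only to compare conventions, and it follows by mollification.

Let $N(\xi)$ be the infimum of $\|y\|$ over smooth controls from $\xi$. By linearity, $N$ is finite on a subspace of $\mathbb R^n$ and is a seminorm there. In finite dimensions this subspace is closed and $N$ is continuous on it.

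Suppose that a distribution $u$ produces from $\xi$ the output

$$
y=Ce^{At}\xi\,\mathbf 1_{t\ge0}+\big(Ce^{At}B\,\mathbf 1_{t\ge0}\big)*u+Du\ \in L^2 .
$$

Let $\varphi_\varepsilon$ be a smooth probability density supported in $(0,\varepsilon)$, and put $\xi_\varepsilon=\int\varphi_\varepsilon(s)e^{-As}\xi\,ds$. From $\xi_\varepsilon$, the smooth control $\varphi_\varepsilon*u$ produces the output

$$
(\varphi_\varepsilon*y)(t)+\int_t^\infty\varphi_\varepsilon(s)\,Ce^{A(t-s)}\xi\,ds .
$$

The first term has norm at most $\|y\|$. The second is bounded uniformly in $\varepsilon\le1$ and vanishes for $t\ge\varepsilon$. Hence $N(\xi_\varepsilon)\le\|y\|+O(\sqrt\varepsilon)$. Since $\xi_\varepsilon\to\xi$, we obtain $N(\xi)\le\|y\|$, as claimed. In particular, neither (A) nor the finite-cost condition depends on the class chosen.

## IV. Concluding remarks

For a positive semidefinite Popov matrix, the theorem of [1] has been reduced to a completion of squares, the principle of optimality and the projection theorem. The geometric condition ensures that inputs in $\ker D$ cannot affect the output after a preliminary feedback, which makes the set of outputs closed. The Riccati equation expresses the fact that the dissipation $q_P$ is nonnegative and vanishes along optimal trajectories.

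The argument also gives some further information when the conditions of Theorem 1 hold. By Propositions 1 and 2, the optimal cost matrix $P$ is the smallest positive semidefinite solution of CGCARE, as found in [2]. Moreover, if a locally square-integrable optimal control exists from every initial state, then one can always be generated by a constant state feedback.
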